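# Stochastic Multi-Level Optimization without Smoothness: Optimal Sample Complexity over Decentralized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for stochastic multi-level optimization usually require every level to have a Lipschitz derivative. Risk measures, constrained lower levels, ReLU models and Bellman optimality equations all violate this requirement. We remove it and determine the resulting sample complexity. For any fixed number of levels and any connected network of $K$ agents, the dimension-free cost of finding a $(\delta,\epsilon)$-stationary point is
$$\widetilde\Theta\Big(\frac1K\Big(\frac1{\delta\epsilon^3}+\frac1{\delta^2\epsilon}\Big)\Big)$$
samples per agent. Stationarity is measured by the chain rule, with the derivatives of the levels averaged over a ball of radius $\delta$. Up to logarithms, nesting is therefore free when $\delta\ge\epsilon^2$, and it provably increases the cost when $\delta\ll\epsilon^2$. We also show that Goldstein stationarity of the composed objective admits no dimension-free bound. Our algorithm places its trial points on a dyadic tree whose total squared edge length is controlled by the decrease of the objective. This allows all lower levels to be tracked at polylogarithmic amortized cost when $\delta\ge\epsilon^2$.

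## 1 Introduction

Stochastic multi-level optimization (SMO) minimizes an objective that depends on a chain of solutions to other stochastic problems. Yang, Zhang and Wang [1] formulated its decentralized version as
$$
\min_x F(x)=\frac1K\sum_{k=1}^K f^k(x,y_M^\star(x)),\qquad
y_j^\star(x)=\arg\min_{y_j}\frac1K\sum_{k=1}^K g_j^k(y_{j-1}^\star(x),y_j),
\tag{1.1}
$$
where $j=1,\dots,M$ and $y_0^\star(x)=x$. Each lower level is strongly convex. Agent $k$ samples derivatives of its own functions and communicates only with its neighbors.

They showed that $\widetilde O(1/(K\epsilon^4))$ samples per agent suffice to reach $\|\nabla F\|\le\epsilon$, with an exponent independent of $M$. Their proof needs a Lipschitz gradient for $f$ and Lipschitz Hessians for the $g_j$. These conditions turn a small error in $y_j^\star(x)$ into a small error in the gradient. Without them, an arbitrarily small error at one level can change the next derivative completely. We ask:

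> *(i) Does SMO have a dimension-free sample complexity when the derivatives in its chain rule are merely bounded?*
>
> *(ii) If so, what is the optimal rate, and how do the levels and the agents affect it?*

We answer both questions for the more general problem
$$
\min_x F(x)=f(x,y^\star(x)),\qquad y^\star(x)=T(x,y^\star(x)).
\tag{1.2}
$$
Here $f=\frac1K\sum_k f^k$ and $T=\frac1K\sum_kT^k$ are Lipschitz expectations, and $T$ is a contraction in $y$. Section 3 shows that (1.2) contains both (1.1) and nested composition optimization.

### 1.1 Example applications of nonsmooth SMO

**Hyperparameter optimization.** Huber and squared-hinge training losses have discontinuous Hessians. Constraints on the trained parameters make the solution map nondifferentiable even for smooth losses.

**Risk-averse optimization.** The mean-semideviation objective is $-y+c\,\mathbb E(y-U(x,\xi))_+$ with $y=\mathbb EU(x,\xi)$. Its outer level has a kink. If $U$ is computed by a ReLU network, the inner level is also nonsmooth and nonconvex.

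**Finite-horizon MDPs.** In reward design, the levels are $Q_h(s,a)=r_h(s,a;x)+\mathbb E\max_{a'}Q_{h+1}(s',a')$. Every level is a nonsmooth expectation.

### 1.2 Challenges with nonsmooth SMO

For a single level, the optimal method [18] takes $O(\delta^{-1}\epsilon^{-3})$ samples. It decreases the objective by about $\delta\epsilon$ for every $\epsilon^{-2}$ trial points. Three obstacles arise when levels are added.

1. **Derivatives at inexact points are unreliable.** An estimated chain-rule derivative need not be close to any derivative of $F$.
2. **Accurate inner values are expensive.** Observing a decrease of $\delta\epsilon$ calls for inner values of that accuracy. Direct averaging costs $(\delta\epsilon)^{-2}$ samples per trial point, or $\delta^{-3}\epsilon^{-5}$ overall.
3. **Reusing values requires control of the trajectory.** Transferring an inner value over a distance $\ell$ costs about $\ell^2/(\delta\epsilon)^2$ samples. To keep the single-level rate, we must connect the trial points by a shallow tree with total squared edge length $\widetilde O(\delta^2)$. The usual regret analysis gives no such control.

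**Contributions.**

- We give an algorithm that uses $\widetilde O(\delta^{-1}\epsilon^{-3}+\delta^{-2}\epsilon^{-1})$ samples, divided equally among the agents in expectation (Theorem 5.1). It uses the oracle of [1] and queries each sample at one point only. To our knowledge, this is the first dimension-free rate for stochastic nested problems with general nonsmooth nonconvex levels, even for a composition of two functions.
- We prove a matching lower bound for all randomized algorithms and all sufficiently small $\delta$ and $\epsilon$ (Theorem 5.2).
- We prove that no dimension-free bound exists if our criterion is replaced by Goldstein stationarity of $F$ (Theorem 5.3).

## 2 Related Works

**Smooth nested problems.** Rates for multi-level compositions were established in [2], and rates with level-independent exponents in [3, 4, 8]. Stochastic bilevel rates go back to [5]. Recent work [6, 7] determines the optimal accuracy exponents of fully first-order bilevel methods under higher-order smoothness.

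**Nonsmooth nested problems.** The closest work is by Ruszczyński [8]. He proves almost sure convergence to chain-rule stationary points for nonsmooth nonconvex multi-level compositions, and obtains a rate in the smooth case. The calculus behind this notion of stationarity is developed in [9, 10].

Existing finite-time results use additional structure or depend on the dimension. They cover estimation of a single implicit derivative under piecewise smoothness [11], weakly convex compositions [12], zeroth-order two-level methods [13], and deterministic linearly constrained bilevel problems [14]. For conditional nested expectations, [15] treats nonsmooth integrands by uniform convergence over a net and assumes smoothness for its gradient method.

**Techniques that we use.** Sampling derivatives along segments to reach Goldstein stationarity [16] comes from [17, 18]. Tracking a map through its sampled derivative appears in [8, 19], and randomized Neumann series appear in [5]. Dyadic restarts [22], adding the iterates of several online learners [23], and tree-structured variance reduction [24] are also known. The new step here is a dyadic update whose descent identity bounds the cost of its own variance reduction.

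Our lower bounds use the Bernoulli chain mechanism of [20] and flatten a function near a hidden hyperplane, in the spirit of [21]. The single-level lower bound of [18] covers $\delta\gtrsim\epsilon$, so it does not suffice for our full range.

## 3 Preliminaries

Norms are Euclidean or operator norms. We write $z=(x,y)$.

**Assumption 3.1 (Structure).** There are Borel maps $\nabla f=(a,b)$ and $J=[A\ \ B]$, with blocks corresponding to $x$ and $y$, that satisfy the following.

(i) For all $z,w$,
$$
f(z+w)-f(z)=\int_0^1\langle\nabla f(z+tw),w\rangle\,dt,\qquad
T(z+w)-T(z)=\int_0^1J(z+tw)w\,dt.
$$

(ii) For some $\kappa\ge1$, we have $\|A\|\le1/\kappa$ and $\|B\|\le1-1/\kappa$ everywhere.

(iii) The initial point satisfies $F(x^{\rm in})-\inf F\le\Delta$ and $\|y^{\rm in}-y^\star(x^{\rm in})\|\le D$.

No continuity of $\nabla f$ or $J$ is assumed. Condition (i) holds for $C^1$ maps. It also holds for selections of conservative Jacobians, including automatic differentiation of semialgebraic programs [9], and it passes to expectations by Fubini's theorem.

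**Assumption 3.2 (Sampling oracle).** A sample at $z$ is obtained from a uniformly random agent, using fresh randomness. It consists of unbiased estimates $(\widehat\nabla f,\widehat T,\widehat J)$ of $(\nabla f(z),T(z),J(z))$ such that, for some $L\ge1$,
$$
\mathbb E\|\widehat\nabla f\|^2\le G^2,\qquad
\mathbb E\|\widehat T-T(z)\|^2\le\sigma^2,\qquad
\mathbb E\|\widehat J\|^2\le L^2.
$$

These moments include the differences between agents.

**Assumption 3.3 (Network).** The agents share a random seed. Their graph supports a symmetric doubly stochastic matrix $W$ with $\|W-\frac1K\mathbf 1\mathbf 1^\top\|^2\le\rho$ for some $\rho\in(0,1)$.

**Expression of the derivative.** Implicit differentiation of (1.2) gives the formula
$$
h(a,b,A,B)=a+A^\top(I-B^\top)^{-1}b.
\tag{3.1}
$$

**Definition 3.4.** Let $\mathcal J_\delta(x)$ be the closed convex hull of
$$\{(\nabla f(z),J(z)):\ \|z-(x,y^\star(x))\|\le\delta\},$$
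and let $\mathcal D_\delta(x)=\operatorname{conv}h(\mathcal J_\delta(x))$. The point $x$ is **$(\delta,\epsilon)$-stationary** if $\mathcal D_\delta(x)$ contains a vector of norm at most $\epsilon$.

This definition relates to the established ones as follows.

- Without lower levels, it is Goldstein stationarity for the derivative $\nabla f$.
- If $\nabla f$ and $J$ are Lipschitz, it implies $\|\nabla F(x)\|\le\epsilon+O(\delta)$.
- If $\nabla f$ and $J$ are selections of Clarke Jacobians, upper semicontinuity shows that limit points as $\delta,\epsilon\to0$ satisfy the chain-rule condition studied in [8, 10].
- Every local minimizer is $(\delta,0)$-stationary (see Lemma A.1).

**Reduction of SMO to (1.2).** Suppose the averaged functions $g_j$ have generalized Hessian blocks that obey the segment identity for $\nabla_2g_j$, with
$$\mu I\preceq\nabla_{22}^2g_j\preceq L_gI,\qquad\|\nabla_{12}^2g_j\|\le L_g.$$
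Put $\Phi_j(y_{j-1},y_j)=y_j-\nabla_2g_j(y_{j-1},y_j)/L_g$ and $\kappa=2L_g/\mu$. Stack the equations $y_j=\Phi_j$ in the variables $\kappa^{-j}y_j$.

The diagonal blocks of $B$ then have norm at most $1-2/\kappa$. Its subdiagonal blocks, and $A$, have norm at most $1/\kappa$. Thus Assumption 3.1(ii) holds, and (3.1) becomes the formula of [1],
$$\nabla_1f+(-1)^M\prod_{j=1}^M\nabla^2_{12}g_j[\nabla^2_{22}g_j]^{-1}\,\nabla_2f.$$
The moment assumptions of [1] imply Assumption 3.2. The rescaling changes $G$ and the radius by factors of at most $\kappa^M$.

To constrain $y_j$ to a closed convex set, replace it by its projection wherever it is an argument of $f$, $\Phi_j$ or $\Phi_{j+1}$. The norm bounds are unchanged, and the projection of the fixed point is the constrained minimizer.

Explicit compositions $y_j=\mathbb E\phi_j(y_{j-1},\xi_j)$ are stacked in the same way. If their mean Jacobians have norm at most one, the variables $\frac1{M+1}(\frac M{M+1})^{j-1}y_j$ give $\kappa=M+1$. All our constants are then polynomial in $M$.

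## 4 Algorithm

Define the residual $R(z)=T(z)-y$. The algorithm works with *states* $(z,r)$, where $r$ estimates $R(z)$ and $\|r\|$ is at most a tolerance $s$. Set
$$\lambda=1-\frac1{2\kappa},\qquad m=\lceil16\kappa L^2\rceil.$$
A *batch on a segment* is an average of samples taken at independent uniform points of that segment. All batches are fresh. We use three subroutines.

**MOVE$(z,r,v)$** changes $x$ by $v$ and propagates the change through the lower levels. Set $w_0=(v,r)$. For $i=0,1,\dots$:

1. Form a Jacobian batch $\widehat J$ on $[z,z+w_i]$ of size $m_i=\lceil m(1+\lambda^i\|w_0\|^2/s^2)\rceil$.
2. Set $z\leftarrow z+w_i$ and $r\leftarrow\widehat Jw_i$.
3. If $\|r\|\le s$, return $(z,r)$. Otherwise set $w_{i+1}=(0,r)$.

**GRAD$(z,z')$** estimates (3.1) for the derivatives averaged over $[z,z']$. Draw $n\ge0$ with probability $\lambda^n/(2\kappa)$. On the segment, form one gradient sample $(\hat a,\hat b)$, batches $\widehat B_1,\dots,\widehat B_n$ of size $m$, and a batch $\widehat A$ of size $\lceil\kappa^2L^2\rceil$. Return
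$$g=\hat a+2\kappa\lambda^{-n}\widehat A^\top\widehat B_n^\top\cdots\widehat B_1^\top\hat b.$$

**REFRESH$(z)$** removes accumulated drift. Repeat $n_0$ times: replace $y$ by an average of $m'$ samples of $T(x,y)$. Return $((x,y),0)$.

> **Algorithm 1: Dyadic secant descent**
>
> Start at $z=(x^{\rm in},y^{\rm in})$. For epochs $j=0,\dots,S-1$:
>
> 1. If $P$ divides $j$, set $(z,r)\leftarrow\mathrm{REFRESH}(z)$.
> 2. Set $(z_0,r_0)=(z,r)$ and $g_0=\mathrm{GRAD}(z_0,z_0)$.
> 3. For $t=1,\dots,N-1$, where $N=2^H$, let $2^l$ be the largest power of two dividing $t$. Put $\pi(t)=t-2^l$ and compute
> $$d_t=-\eta(H-l)\sum_{i=\pi(t)}^{t-1}g_i,$$
> $$(z_t,r_t)=\mathrm{MOVE}(z_{\pi(t)},r_{\pi(t)},d_t),\qquad g_t=\mathrm{GRAD}(z_0,z_t).$$
> 4. Set $(z,r)\leftarrow(z_{t^*},r_{t^*})$, with $t^*$ uniform in $\{0,\dots,N-1\}$.
>
> Output the $x$-component of $z_0$ from a uniformly random epoch.

**Key features.** All agents keep identical states. The shared seed assigns each sample to an agent, and each batch is summed exactly along a breadth-first spanning tree. Jacobians enter only through matrix-vector products, so only vectors are transmitted. The map $\pi$ joins the trial points of an epoch into a tree of depth at most $H$. Within an epoch, errors therefore accumulate over only logarithmically many moves.

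## 5 Theoretical Guarantee

### 5.1 Upper bound

Let $C=1000$. Let $H\ge1$ be the least integer with $2^H\ge CHG^2/\epsilon^2$, and set
$$
\eta=\frac{\delta}{CGH^2\sqrt N},\qquad
\theta=\eta HG^2,\qquad
S=\Big\lceil\frac\Delta\theta\Big\rceil,\qquad
P=H^2N+\Big\lceil\frac\sigma\delta\Big\rceil,
$$
$$
\zeta=\frac{\delta}{C\kappa},\qquad
s=\frac{\zeta}{\sqrt{HP}},\qquad
m'=1+\Big\lceil\frac{2\kappa\sigma^2}{\zeta^2}\Big\rceil,\qquad
n_0=\Big\lceil\kappa\ln\frac{2(D+\delta)^2}{\zeta^2}\Big\rceil.
$$

**Theorem 5.1.** Suppose Assumptions 3.1–3.3 hold, $0<\epsilon\le G$ and $0<\delta\le\Delta/G$. Algorithm 1 returns a $(\delta,\epsilon)$-stationary point with probability at least $0.85$. The expected number of samples per agent is
$$
\widetilde O\left(\frac{\kappa^4}{K}\left[
L^2\Big(\frac{\Delta G^2}{\delta\epsilon^3}+\frac{\Delta\sigma}{\delta^2\epsilon}\Big)+\frac{\sigma^2}{\delta^2}\right]\right).
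$$
The expected number of communication rounds is $\widetilde O\big(\kappa\Delta G^2/(\delta\epsilon^3\sqrt{1-\rho})\big)$. The hidden factors are polylogarithmic in the parameters and independent of the dimensions.

Stopping at six times the bound on the expected total number of samples gives a fixed budget and success probability at least $2/3$.

**Effect of the levels.** The number of levels affects only the constants. For $\delta\ge\epsilon^2$, the rate equals the single-level rate of [18] up to logarithms.

**Linear speedup.** The per-agent sample count is proportional to $1/K$ on every connected network. Under the smoothness assumptions of [1], taking $\delta=\Theta(\epsilon)$ recovers its $\widetilde O(1/(K\epsilon^4))$ sample bound, here with constant success probability. The speedup concerns samples and not communication rounds.

### 5.2 Proof sketch of Theorem 5.1

For a dyadic interval $I\subseteq\{0,\dots,N-1\}$, let $g_I=\sum_{t\in I}g_t$. Define the *energy* of an epoch by $\mathcal E=\sum_I\|g_I\|^2$, where the sum includes singletons and the whole interval. The weights $H-l$ are chosen so that
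$$
\mathcal E=(H+1)\sum_t\|g_t\|^2-\frac2\eta\sum_t\langle g_t,x_t-x_0\rangle.
\tag{5.1}
$$

A secant form of the chain rule shows that $\langle g_t,x_t-x_0\rangle$ has conditional mean $f(z_t)-f(z_0)$, up to a tracking error. This step needs no continuity of derivatives. The changes in $f$ telescope across epochs, so the average energy is $O(HNG^2)$.

This one estimate has three consequences. The top interval shows that the average gradient is small. The paths in the tree show that all trial points stay within radius $\delta$. The sum over all edges bounds the cost of MOVE. Appendices A and B give the proof.

### 5.3 Lower bounds

Call an instance *normalized* if $f$ and $T$ are $C^1$ and Assumptions 3.1 and 3.2 hold with $\kappa=G=L=\sigma=\Delta=D=1$. Algorithms may be randomized and adaptive, may query arbitrary points, and may communicate without restriction.

**Theorem 5.2.** There is an absolute constant $c>0$ with the following property. Let $\delta,\epsilon\in(0,c]$. Every algorithm that draws at most
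$$c\Big(\frac1{\delta\epsilon^3}+\frac1{\delta^2\epsilon}\Big)$$
samples in total fails, with probability at least $2/3$, to return a $(\delta,\epsilon)$-stationary point on some normalized instance with identical agents.

In these instances $T$ does not depend on $y$. They are therefore instances of (1.1) with $M=1$ and $g_1=\frac12\|y-T(x)\|^2$. Adding levels that copy their input gives every $M\ge1$. Together, Theorems 5.1 and 5.2 establish the rate in the abstract.

The last theorem explains why Definition 3.4 allows a tolerance in the lower-level variables.

**Theorem 5.3.** There is an absolute constant $c>0$ with the following property. For every finite $Q$ and every algorithm that draws at most $Q$ samples, there is a normalized instance on which its output $x$ satisfies, with probability at least $2/3$,
$$\operatorname{dist}\big(0,\operatorname{conv}\{\nabla F(x'):\|x'-x\|\le1/16\}\big)>c.$$

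Both proofs are in Appendix C.

## 6 Conclusion

Dimension-free rates with level-independent exponents do not require continuity of the derivatives in the chain rule. Without it, the optimal sample complexity of SMO is $\widetilde\Theta((\delta^{-1}\epsilon^{-3}+\delta^{-2}\epsilon^{-1})/K)$ per agent. Our optimality claim concerns $\delta$, $\epsilon$ and $K$. We have not determined the optimal logarithmic factors, dependence on $\kappa$, or number of communication rounds.

# Appendix

**Outline.** Appendix A analyzes the building blocks of the algorithm. Appendix B proves Theorem 5.1. Appendix C proves Theorems 5.2 and 5.3.

## A Notation and Technical Lemmas

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $(\bar a,\bar b,\bar A,\bar B)$ denote the average of $(\nabla f,J)$ over a segment $[z,z']$, and put $h[z,z']=h(\bar a,\bar b,\bar A,\bar B)$. The *defect* of a state is $e=R(z)-r$.

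Jensen's inequality gives $\|\nabla f\|\le G$. The contraction property gives
$$
\|y-y^\star(x)\|\le\kappa\|R(z)\|,\qquad
\|R(z)\|\le2\|y-y^\star(x)\|.
\tag{A.1}
$$
Since $\lambda^2-(1-1/\kappa)^2\ge1/(4\kappa)$, we also have
$$
(1-1/\kappa)^2+L^2/m\le\lambda^2.
\tag{A.2}
$$

**Lemma A.1 (Secant chain rule).** If $z'-z=(v,u)$ and $q=R(z')-R(z)$, then
$$
|f(z')-f(z)-\langle h[z,z'],v\rangle|\le\kappa G\|q\|,\qquad
\|z'-z\|\le2\|v\|+\kappa\|q\|.
$$

*Proof.* Assumption 3.1(i) gives $q=\bar Av-(I-\bar B)u$. Hence
$$u=(I-\bar B)^{-1}(\bar Av-q),\qquad\|(I-\bar B)^{-1}\|\le\kappa.$$
Thus $\|u\|\le\|v\|+\kappa\|q\|$, which proves the second claim. Substituting the expression for $u$ into $f(z')-f(z)=\langle\bar a,v\rangle+\langle\bar b,u\rangle$ proves the first. ∎

Taking $z$ and $z'$ on the graph of $y^\star$ shows that, for $\|v\|\le\delta/2$, we have $F(x+v)-F(x)=\langle h,v\rangle$ for some $h\in\mathcal D_\delta(x)$. If $0\notin\mathcal D_\delta(x)$, the negative of its minimum-norm element is therefore a descent direction.

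**Lemma A.2 (MOVE).** Condition on the input $(z,r,v)$, with $\|r\|\le s$. Then MOVE terminates almost surely and changes $x$ by exactly $v$. The change in the defect has mean zero and second moment at most $s^2$. In expectation, the call uses
$$O\big(\kappa^2L^2(1+\|v\|^2/s^2)\big)\ \text{samples in}\ O\big(\kappa\log(2+\|v\|^2/s^2)\big)\ \text{batches}.$$

*Proof.* Only step $0$ changes $x$. Set $w_i=0$ after termination.

Step $i$ adds the old $r$ to $y$, so it changes the defect by
$$T(z+w_i)-T(z)-\widehat Jw_i.$$
By Assumption 3.1(i), this has conditional mean zero. Its conditional second moment is at most $L^2\|w_i\|^2/m_i$.

Since $\|J\|\le1$, we have $\mathbb E\|w_1\|^2\le2\|w_0\|^2$. For $i\ge1$, the $x$-component of $w_i$ vanishes, so (A.2) gives $\mathbb E\|w_{i+1}\|^2\le\lambda^2\mathbb E\|w_i\|^2$. As $\lambda\ge1/2$,
$$\mathbb E\|w_i\|^2\le8\lambda^{2i}\|w_0\|^2\qquad(i\ge0).$$
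The defect increments are thus martingale differences with total variance at most
$$\sum_{i\ge0}\frac{8L^2s^2\lambda^i}{m}=\frac{16\kappa L^2s^2}{m}\le s^2.$$

Let $X=\|w_0\|^2/s^2\le1+\|v\|^2/s^2$. Step $i\ge1$ is executed only if $\|w_i\|>s$. The number $n$ of steps therefore satisfies
$$\mathbb En\le1+\sum_{i\ge1}\min\{1,8\lambda^{2i}X\}=O(\kappa\log(2+X)).$$
The number of samples is at most $(m+1)n+2\kappa mX$. ∎

**Lemma A.3 (GRAD).** Conditional on $z,z'$, the output satisfies $\mathbb Eg=h[z,z']$ and $\mathbb E\|g\|^2\le16G^2$. In expectation, the call uses $O(\kappa^2L^2)$ samples in $O(\kappa)$ batches.

*Proof.* For every fixed vector $p$,
$$\mathbb E\|\widehat B_i^\top p\|^2\le\lambda^2\|p\|^2,\qquad
\mathbb E\|\widehat A^\top p\|^2\le2\kappa^{-2}\|p\|^2.$$
By independence, $\mathbb E[\|g-\hat a\|^2\mid n]\le8G^2$. Hence $\|g\|_{L^2}\le(1+\sqrt8)G\le4G$. Independence also gives
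$$\mathbb Eg=\bar a+\bar A^\top\sum_{n\ge0}(\bar B^\top)^n\bar b=h[z,z'].$$
The cost bounds follow from $\mathbb En\le2\kappa$. ∎

**Lemma A.4 (Dyadic identity).** In every epoch, (5.1) holds. Moreover,
$$
\sum_{t=1}^{N-1}\|d_t\|^2\le\eta^2H^2\mathcal E,\qquad
\max_t\|x_t-x_0\|^2\le\eta^2H^3\mathcal E.
$$

*Proof.* Let $c(i,t)$ count the dyadic intervals that contain both $i$ and $t$. We claim that
$$
x_t-x_0=-\eta\sum_{i<t}c(i,t)g_i.
\tag{A.3}
$$
Write $t-\pi(t)=2^l$. The interval $I=[\pi(t),\pi(t)+2^{l+1})$ is dyadic, and its left half is $[\pi(t),t)$.

If $\pi(t)\le i<t$, then $I$ is the smallest dyadic interval containing $i$ and $t$, so $c(i,t)=H-l$. If $i<\pi(t)$, any dyadic interval containing $i$ and a point of $I$ contains all of $I$, so $c(i,t)=c(i,\pi(t))$. Since $x_t=x_{\pi(t)}+d_t$, induction proves (A.3).

Expanding the squares in $\mathcal E$ gives
$$\mathcal E=(H+1)\sum_t\|g_t\|^2+2\sum_{i<t}c(i,t)\langle g_i,g_t\rangle,$$
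which is (5.1) by (A.3).

The intervals $[\pi(t),t)$ are distinct and dyadic, which proves the first inequality. Each $x_t-x_0$ is a sum of at most $H$ distinct vectors $d_i$, so Cauchy–Schwarz proves the second. ∎

## B Proof of the Upper Bound

### B.1 Supporting lemmas

An epoch is considered to start after its call to REFRESH, if there is one.

**Lemma B.1 (Tracking).** In every epoch and for every $t$,
$$
\|R(z_t)-R(z_0)\|_{L^2}\le3\sqrt H\,s.
\tag{B.1}
$$
At the start and at the end of every epoch,
$$
\|y-y^\star(x)\|_{L^2}\le4\delta/C.
\tag{B.2}
$$

*Proof.* Let $e_t$ be the defect of $(z_t,r_t)$. The difference $e_t-e_0$ is the sum of the defect changes in at most $H$ calls to MOVE. In chronological order, these changes are martingale differences. Conditional on the past at the start of the epoch, $e_t-e_0$ therefore has mean zero and second moment at most $Hs^2$. Since $\|r_t-r_0\|\le2s$, (B.1) follows. The same two moment statements hold for $e_{t^*}-e_0$, because $t^*$ is independent of the epoch.

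We prove (B.2) by induction over the calls to REFRESH. One step of REFRESH satisfies
$$\mathbb E\|y^+-y^\star(x)\|^2\le(1-1/\kappa)\,\mathbb E\|y-y^\star(x)\|^2+\sigma^2/m'.$$
The input has $L^2$ error at most $D+\delta$, by Assumption 3.1(iii) or the induction hypothesis. The output thus has mean squared error at most
$$\exp(-n_0/\kappa)(D+\delta)^2+\kappa\sigma^2/m'\le\zeta^2.$$
By (A.1), its defect has second moment at most $4\zeta^2$. Over the next $P$ epochs, this moment grows by at most $PHs^2=\zeta^2$. Applying (A.1) again gives
$$\|y-y^\star(x)\|_{L^2}\le\kappa(\sqrt5\,\zeta+s)\le4\delta/C.\qquad∎$$

**Lemma B.2 (Energy).** For a uniformly random epoch, $\mathbb E\mathcal E\le58HNG^2$.

*Proof.* Since $P\ge H^2N$,
$$\kappa G\sqrt H\,s=\frac{G\delta}{C\sqrt P}\le\frac{G\delta}{CH\sqrt N}=\theta.$$
Lemmas A.1 and A.3, together with (B.1), give
$$\mathbb E\langle g_t,x_t-x_0\rangle\ge\mathbb E[f(z_t)-f(z_0)]-3\theta.$$
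Substituting into (5.1), we obtain for each epoch
$$
\mathbb E\mathcal E\le32HNG^2+\frac{2N}{\eta}\Big(\mathbb E[f(z_0)-f(z_{t^*})]+3\theta\Big).
\tag{B.3}
$$

Between consecutive refreshes, the changes in $f$ telescope. By (B.2), replacing $f(z)$ with $F(x)$ at both ends of such a period costs at most $8G\delta/C$ in expectation. REFRESH does not change $x$, and there are at most $1+S/P$ periods. Therefore
$$
\sum_{\rm epochs}\mathbb E[f(z_0)-f(z_{t^*})]
\le\Delta+\frac{8G\delta}{C}\Big(1+\frac SP\Big)
\le2\Delta+8S\theta\le10S\theta.
$$
Averaging (B.3) over the epochs gives the bound $32HNG^2+26N\theta/\eta=58HNG^2$. ∎

### B.2 Proof of Theorem 5.1

**Stationarity.** Consider the output epoch and define
$$\mathcal R=\max_t\|z_t-(x_0,y^\star(x_0))\|,\qquad
\bar h=\frac1N\sum_th[z_0,z_t].$$
If $\mathcal R\le\delta$, every segment $[z_0,z_t]$ lies in the ball of Definition 3.4. In that case $\bar h\in\mathcal D_\delta(x_0)$.

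Lemma A.1 gives
$$\mathcal R\le\|y_0-y^\star(x_0)\|+2\max_t\|x_t-x_0\|+\kappa\max_t\|R(z_t)-R(z_0)\|.$$
Bound the square of the last maximum by the sum of squares. Lemmas A.4, B.1 and B.2 then yield
$$\|\mathcal R\|_{L^2}\le\frac{4\delta}C+2\sqrt{58}\,\eta GH^2\sqrt N+3\kappa\sqrt{NH}\,s\le\frac{23\delta}C.$$

The vectors $g_t-h[z_0,z_t]$ are martingale differences, and $\|\sum_tg_t\|^2\le\mathcal E$. Hence
$$\|\bar h\|_{L^2}\le G\sqrt{\frac{58H}N}+\frac{4G}{\sqrt N}\le\frac{12\epsilon}{\sqrt C}.$$
By Markov's inequality, the failure probability is at most $144/C+(23/C)^2<0.15$.

**Samples.** Lemmas A.4 and B.2 imply that, on average over epochs,
$$
\mathbb E\sum_t\frac{\|d_t\|^2}{s^2}\le\frac{58\eta^2H^3NG^2}{s^2}=58\kappa^2P.
\tag{B.4}
$$
Since $N\le P$, all calls to MOVE and GRAD together use $O(\kappa^4L^2SP)$ samples in expectation. Since $\sigma/\delta\le P$, the refreshes use at most
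$$(1+S/P)\,n_0m'=\widetilde O\big(\kappa^4(\sigma^2/\delta^2+SP)\big)$$
samples.

The choice of $H$ gives $H=O(\log(2G/\epsilon))$ and $N\le2CHG^2/\epsilon^2$. Thus
$$S=\widetilde O\Big(\frac{\Delta}{\delta\epsilon}\Big),\qquad
P=\widetilde O\Big(\frac{G^2}{\epsilon^2}+\frac\sigma\delta\Big).$$
Each sample is assigned to a fresh uniform agent, so each agent draws a $1/K$ share of the expected total.

**Communication.** By Lemmas A.2 and A.3, (B.4), and concavity of the logarithm, the expected number of batches is $\widetilde O(\kappa SN)$. Summing and broadcasting one batch takes a number of rounds at most twice the graph diameter.

To bound the diameter, let $p$ be the degree-$n$ Chebyshev polynomial for $[-\sqrt\rho,\sqrt\rho]$, normalized by $p(1)=1$. Then
$$\Big\|p(W)-\frac1K\mathbf 1\mathbf 1^\top\Big\|\le2\exp(-n\sqrt{1-\rho}).$$
For $n>\ln(2K)/\sqrt{1-\rho}$, every entry of $p(W)$ is positive, so the diameter is at most $n$. ∎

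## C Proof of the Lower Bounds

Throughout, $\delta$ and $\epsilon$ are smaller than a suitable absolute constant, $\alpha=40\epsilon$, and the initial point is zero. We choose $\tau\in(0,1/100]$ sufficiently small in terms of $\delta$ and $\epsilon$, and choose the block dimension $d_0$ last.

### C.1 A gated well

Fix $C^1$ functions with the following properties.

- $\Gamma:[0,\infty)\to[0,1]$ equals $1$ on $[0,1/4]$, equals $0$ on $[1/2,\infty)$, and has $|\Gamma'|\le5$.
- $\psi(t)=t$ for $t\le25$, $\psi'(t)=0$ for $t\ge36$, and $0\le\psi'\le1$.
- $\omega(t)=t$ for $|t|\le\tau$, $\omega'(t)=0$ for $|t|\ge2\tau$, and $0\le\omega'\le1$.

For a unit vector $u\in\mathbb R^{d_0}$ and a *gate* $\gamma\in[0,1]$, define
$$V_u(w,\gamma)=\psi\big(\|w-u\|^2+2(1-\gamma)\,\omega(\langle u,w\rangle)\big).$$
Then $0\le V_u\le36$, $|\partial_\gamma V_u|\le4\tau$, and $V_u$ is constant for $\|w\|\ge8$. Moreover,
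$$
\nabla_wV_u=2\psi'(\cdot)(w-\vartheta u),\qquad
\vartheta=1-(1-\gamma)\,\omega'(\langle u,w\rangle)\in[0,1].
\tag{C.1}
$$
In particular, $\|\nabla_wV_u\|\le18$. We have $\vartheta=1$ if $\gamma=1$ or $\langle u,w\rangle\ge2\tau$.

Call $w$ *blind to $u$* if $|\langle u,w\rangle|\le\tau\|w\|/9$. This condition is invariant under scaling of $w$, and it implies
$$
\|w-u\|>\tfrac12,\qquad
V_u(\cdot,0)=\psi(\|\cdot\|^2+1)\ \text{ near }w.
\tag{C.2}
$$
For the first claim, note that $\|w-u\|^2\ge1-\tau^2/81$. For the second, $|\langle u,w\rangle|<\tau$ when $\|w\|<9$, and both functions equal the same constant when $\|w\|>8$.

### C.2 Two hard instances

Let $x=(x_1,\dots,x_n)$, with blocks in $\mathbb R^{d_0}$. Given unit vectors $u_i$ and lengths $\ell_i$, set
$$w_i=x_i/\ell_i,\qquad
\Gamma_i(x)=\Gamma(\|w_i-u_i\|),\qquad
\Gamma_0=1,\qquad
\ell_*=\min_i\ell_i.$$
Let $\mathcal C=\{x:\|w_i\|\le2\text{ for all }i\}$. Let $\Psi$ be the Moreau envelope of $\operatorname{dist}(\cdot,\mathcal C)$ with parameter $\ell_*$. Its gradient
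$$\nabla\Psi(x)=\frac{x-\Pi_{\mathcal C}x}{\max\{\ell_*,\operatorname{dist}(x,\mathcal C)\}}$$
is $1/\ell_*$-Lipschitz. Both instances have the form
$$
f=\alpha\Big[\Psi(x)+\sum_{i=1}^n\Lambda_i\,\ell_i\,V_{u_i}(w_i,\gamma_i)\Big]\ge0.
$$
At a query, put $i^*=\max\{i\le n:\Gamma_{i-1}(x)>0\}$. The oracle draws a fresh coin $\xi\sim\mathrm{Bernoulli}(\beta)$.

**Instance I (noise in the lower level).** Take $n=\lfloor1/(36\alpha)\rfloor$ and $\ell_i=\Lambda_i=1$. Let $y$ have the same block structure as $x$, and set
$$T_i(x)=4\delta\,\Gamma_{i-1}(x)\,u_i,\qquad
\gamma_i=\Gamma\big(\|y_i/(4\delta)-u_i\|\big).$$
Then $F(0)\le1$, $\|y^\star(0)\|=4\delta$, $B=0$ and $\|A\|\le20\delta$. Also,
$$\|\nabla_xf\|\le\alpha(1+18\sqrt n)\le\tfrac12,\qquad\|\nabla_yf\|\le\epsilon,$$
where the last bound holds for small $\tau$.

The oracle returns $\nabla f$ exactly. It returns $T$ and $J$ with output block $i^*$ multiplied by $\xi/\beta$, where $\beta=800\delta^2$. These estimates are unbiased, and
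$$\mathbb E\|\widehat T-T\|^2\le16\delta^2/\beta\le1,\qquad
\mathbb E\|\widehat J\|^2\le400\delta^2(1+1/\beta)\le1.$$
The instance is normalized, and $n/\beta=\Omega(\delta^{-2}\epsilon^{-1})$.

**Instance II (noise in the upper level, for $\delta\ge\epsilon^2$).** Take $T=0$ and $\gamma_i=\Gamma_{i-1}(x)$. For a small absolute constant $c_1$, let
$$n_1=\lceil\epsilon/\delta\rceil,\qquad
n_2=\Big\lfloor\frac{c_1}{\epsilon\max\{\epsilon,\delta\}}\Big\rfloor.$$
Then $n_1\le2/\epsilon$, $n_2\le c_1/\epsilon^2$, and $c_1/2\le\delta\epsilon\,n_1n_2\le2c_1$.

There are $n_1$ consecutive groups of blocks. Each has $n_2$ *short* blocks of length $\ell_*=16\delta$, followed by one *long* block of length $\ell=2^{14}n_2\ell_*$. Long blocks have weight $\Lambda_i=1$. Let $\bar\Gamma_k$ be the function $\Gamma_i$ of the long block in group $k$. The short blocks in that group have weight
$$\bar\Lambda_k=(1-\bar\Gamma_k)\prod_{k'<k}\bar\Gamma_{k'}.$$
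These weights satisfy $\sum_k\bar\Lambda_k\le1$, and $\sum_k|\partial\bar\Lambda_k/\partial\bar\Gamma_{k'}|\le2$ for every $k'$.

Call the terms of $\nabla f$ that come from differentiating weights or gates *indirect*. The weights contribute nothing in short blocks. In each long block they contribute at most
$$\alpha\cdot2\cdot36n_2\ell_*\cdot5/\ell\le\alpha/32.$$
For small $\tau$, the gates contribute a vector of total norm at most $\alpha/32$. Since $\sum_i\Lambda_i^2\le n_1+n_2$, a sufficiently small $c_1$ ensures that
$$\|\nabla f\|\le\alpha\big(2+19\sqrt{n_1+n_2}\big)\le\tfrac12,\qquad
F(0)\le36\alpha(n_1\ell+n_2\ell_*)\le1.$$

Let $f^-$ be $f$ with gate $i^*$ replaced by zero, where $i^*$ is held fixed under differentiation. For small $\tau$, we have $\|\nabla f-\nabla f^-\|\le37\alpha$. The oracle returns
$$\nabla f^-+(\xi/\beta)(\nabla f-\nabla f^-),\qquad\beta=2(37\alpha)^2.$$
This is unbiased and has second moment at most $3/4$. The instance is normalized, and $n/\beta=\Omega(\delta^{-1}\epsilon^{-3})$.

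### C.3 Supporting lemmas

Call block $i$ *finished* if $\|w_i-u_i\|\le1/8$.

**Lemma C.1.** Suppose block $n$ is unfinished at $x$. There is a unit vector $\nu$ such that
$$\langle\nabla_xf(x',y'),\nu\rangle\ge\alpha/16$$
whenever $\|x'-x\|\le\ell_*/16$ and, in Instance I, $y'$ is within $\delta$ of $T(x)$ or of $T(x')$.

*Proof.* Write $w_i'=x_i'/\ell_i$, so that $\|w_i'-w_i\|\le1/16$.

*Case 1: $\operatorname{dist}(x,\mathcal C)\ge\ell_*$.* Take $\nu=\nabla\Psi(x)$. Then $\langle\nabla\Psi(x'),\nu\rangle\ge15/16$. Every nonzero block of $\nu$ is a positive multiple of some $w_i$ with $\|w_i\|>2$. In such a block, $\langle w_i'-\vartheta u_i,w_i\rangle>0$, so the term (C.1) contributes nonnegatively. Also $\nabla\Gamma_i(x')=0$ there, so the indirect terms contribute nothing. This proves the claim.

*Case 2: $\operatorname{dist}(x,\mathcal C)<\ell_*$.* Now $\|w_i'\|\le3+1/16$ for all $i$, so $\psi'=1$ in (C.1). We find an unfinished block $i$ that has $\Lambda_i=\vartheta=1$ at all the points $(x',y')$ in question. Note that a finished block $i$ has $\Gamma_i(x')=1$ at all these points.

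In Instance I, take the first unfinished block. Then $T_i(x)=T_i(x')=4\delta u_i$, so its gate equals one.

In Instance II, consider the first unfinished long block $i$.

- If $\|w_i-u_i\|\le3/4$, then $\langle u_i,w_i'\rangle\ge3/16\ge2\tau$, and we take this block.
- Otherwise $\Gamma_i(x')=0$, and every block in its group has weight one. Take the first unfinished block in that group. It is either block $1$ or has a finished predecessor, so its gate equals one.

Let $\nu$ be the unit vector in the chosen block that points along $w_i-u_i$. The term (C.1) contributes at least $2\alpha(1/8-1/16)=\alpha/8$. Block $i$ of $\nabla\Psi(x')$ is either zero or a positive multiple of $w_i'$ with $\|w_i'\|>2$, so it contributes nonnegatively. The indirect terms subtract at most $\alpha/16$. ∎

**Lemma C.2.** Consider either instance and an algorithm that draws at most $Q\le n/(6\beta)$ samples. For sufficiently large $d_0$, there are $u_1,\dots,u_n$ for which block $n$ of the output is unfinished with probability at least $2/3$.

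*Proof.* Call a query *$j$-blind* if, for every $i>j$, the block $x_i$ (and $y_i$ in Instance I) is blind to $u_i$. We first show that the answer to such a query is determined by the query, the coin $\xi$, and the vectors $u_i$ with $i\le j+\xi$.

By (C.2), $\Gamma_i$ vanishes near the query for all $i>j$. Hence $i^*\le j+1$. The index $i^*$, the weights and their gradients are determined by $u_1,\dots,u_j$. If $j<n$ and $i^*\le j$, then $\Gamma_j(x)=0$, and therefore $\nabla\Gamma_j(x)=0$ because $\Gamma_j\ge0$.

- *Instance I.* All gates with $i>j$ vanish near the query. By (C.2), $\nabla f$ does not involve the corresponding $u_i$. The blocks of $T$ and $J$ beyond $j+1$ vanish. Block $j+1$ either vanishes or is multiplied by $\xi/\beta$.
- *Instance II.* All gates beyond $j+1$ vanish near the query, so neither $\nabla f$ nor $\nabla f^-$ involves $u_i$ for $i>j+1$. In $f^-$, gate $j+1$ and its gradient also vanish at the query. Thus $\nabla f^-$, which is the answer when $\xi=0$, does not involve $u_{j+1}$.

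Now draw the $u_i$ independently and uniformly from the unit sphere. Condition on the algorithm's randomness and on all coins. Let $j_t=\min\{n,\xi_1+\dots+\xi_{t-1}\}$, and regard the output as query $Q+1$.

Consider an auxiliary run in which query $t$ is answered by the formula above for $j_t$-blind queries. By induction, its $t$-th query depends only on $u_1,\dots,u_{j_t}$. For a fixed $w$, we have $\mathbb E\langle u_i,w\rangle^2=\|w\|^2/d_0$. Markov's inequality and a union bound show that some auxiliary query fails to be $j_t$-blind with probability at most
$$\frac{162\,n(Q+1)}{d_0\tau^2}.$$
This is at most $1/6$ for large $d_0$. Outside this event, the auxiliary run and the true run coincide.

Finally, $\Pr(j_{Q+1}=n)\le Q\beta/n\le1/6$. With probability at least $2/3$, the last block of the output is therefore blind to $u_n$, and hence unfinished by (C.2). Averaging over the $u_i$ gives a fixed choice with the same guarantee. ∎

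### C.4 Proofs of Theorems 5.2 and 5.3

In both instances, $B=0$, $\|A\|\le1$, $\|\nabla_yf\|\le\epsilon$ and $\delta\le\ell_*/16$. If block $n$ is unfinished at $x$, Lemma C.1 shows that every $h\in\mathcal D_\delta(x)$ satisfies
$$\langle h,\nu\rangle\ge\alpha/16-\epsilon=\tfrac32\epsilon.$$
Thus $x$ is not $(\delta,\epsilon)$-stationary.

Lemma C.2 now gives the lower bound $\Omega(\delta^{-2}\epsilon^{-1})$ from Instance I. For $\delta\ge\epsilon^2$, it gives $\Omega(\delta^{-1}\epsilon^{-3})$ from Instance II. For $\delta<\epsilon^2$, the first of these two expressions is the larger. This proves Theorem 5.2.

For Theorem 5.3, fix a small absolute $\epsilon$ and use Instance I. Given $Q$, choose $\delta$ so small that $n/(6\beta)\ge Q$. The instance remains normalized. If block $n$ is unfinished at $x$ and $\|x'-x\|\le1/16$, then Lemma C.1 with $y'=T(x')$ gives
$$\langle\nabla F(x'),\nu\rangle\ge\alpha/16-\epsilon>\epsilon.$$
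The same bound holds for every convex combination of these gradients. Lemma C.2 completes the proof. ∎
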